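# A restart-free accelerated neural network for $l_1$-norm programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct an autonomous, Lipschitz continuous neural network with $n+2m+2$ neurons for feasible $l_1$-norm problems with $n$ variables, $m$ equality constraints and box constraints. On its admissible state set it is Lyapunov stable and converges to an exact optimal solution. If its auxiliary neurons start at rest and the constraint matrix has bounded norm, it reaches relative error $\varepsilon$ in time $O(\kappa\log(2/\varepsilon))$, where $\kappa$ is the error-bound constant of the problem. The network does not know $\kappa$ and is never restarted. The $(m+n)$-neuron model of Li, Gao, Li and Liu can require time of order $\kappa^2\log(1/\varepsilon)$, and its trajectories can have relative length of order $\kappa$, against $O(1+\log\kappa)$ here. A discrete-time version gives a restart-free primal-dual hybrid gradient method with the same rate. The rate is optimal among locally connected networks of bounded gain. It cannot be obtained from the $(m+n)$-neuron model by scheduling bounded scalar gains, or by replacing the integrators with linear time-invariant filters of any order and no larger low-frequency gain.

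*Keywords:* Neural network; $l_1$-norm programming; Stability; Convergence rate; Acceleration

## 1. Introduction

We study the problem

$$\begin{cases}\min & \|x\|_1\\ \text{s.t.} & Dx=d,\ \ l\le x\le h,\end{cases}\tag{1}$$

with $D\in R^{m\times n}$, $d\in R^m$ and $l,h\in R^n$.

Neural networks for (1) are intended for signal processing and estimation tasks that must be completed in real time. They have usually been compared by their size. The continuous models for (1) reviewed by Li, Gao, Li and Liu [1] have at least $m+2n$ neurons, and a change of variable allowed those authors to reach $m+n$. Without the box, Liu and Wang [2] use $n$ neurons after inverting $DD^T$. Size, however, does not determine the time to a solution. That time is governed by the constant $\kappa$ in an error bound of the form

$$\text{distance to the solution set}\le\kappa\cdot\text{residual}.$$

We shall see that the model in [1] can need time of order $\kappa^2$ to halve its error.

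Digital algorithms do better. Applegate, Hinder, Lu and Lubin [3], and later Lu and Yang [4], obtain $O(\kappa\log(1/\varepsilon))$ iterations for linear programs, with a closely related constant $\kappa$. They restart the primal-dual hybrid gradient method (PDHG), which requires a second copy of all variables, a stopping test and discontinuous resets. The flows in [5,6] drive the residual down like $1/t$ by means of time-dependent coefficients. An adaptive variant in [5] also exploits strong monotonicity, which (1) lacks. Stationary linear iterations of fixed order cannot attain the $1/t$ rate [7]. Autonomous saddle flows have been stabilized by auxiliary copies of the variables [9,10] and by passive filters [11], in both cases with fixed coefficients. Feedback-controlled damping is studied for minimization in [8]. To our knowledge, no autonomous Lipschitz system has been shown to attain the rate of [3] without being told $\kappa$.

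This paper gives such a system. Each of the $m$ dual neurons is joined to one auxiliary neuron through a conductance, and two scalar neurons regulate the common value of these conductances. The $n$ primal neurons need no copies. The network has residual $O(1/t)$, exponential rate of order $1/\kappa$, and trajectories of relative length $O(1+\log\kappa)$ (Theorem 2 and Corollary 1). The same mechanism removes restarts from accelerated PDHG (Theorem 3). Theorems 4 and 5 show that neither scalar feedback alone nor linear memory alone gives this rate, and Theorem 6 gives a matching lower bound.

We assume only that (1) is feasible. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, $P_U$ the projection onto a closed convex set $U$, and $\mathbf 1$ the vector of ones. The letters $C,c$ denote positive constants that may change from line to line and **depend only on an upper bound for $\|D\|$**. Any common scaling factor in a state equation is set to one, since it only changes the unit of time.

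Section 2 presents and analyzes the network. Section 3 contains three examples that yield the lower bounds, and Section 4 concludes.

## 2. Model and stability

### 2.1. Proposed model

Put $\Omega_1=[l,h]$ and $\Omega_2=[-1,1]^n$. Let $f(x)=\|x\|_1$ on $\Omega_1$ and $f=+\infty$ elsewhere. The proximal map of $f$ is the double projection

$$\Pi(y)=P_{\Omega_1}\big(y-P_{\Omega_2}(y)\big).$$

For $z=(x,\mu)\in R^{n+m}$ define

$$\tilde x=\Pi(x+D^T\mu),\qquad F(z)=(F_1,F_2)=(x-\tilde x,\ D\tilde x-d).\tag{2}$$

We use the Lagrangian and its proximal regularization (see [12]):

$$L(x,\mu)=f(x)-\mu^T(Dx-d),\qquad \Psi(x,\mu)=\min_y\{L(y,\mu)+\tfrac12\|y-x\|^2\}.$$

Let $\mathcal K^*=F^{-1}(0)$ and $\delta(z)=\operatorname{dist}(z,\mathcal K^*)$.

**Lemma 1.** *The map $F=(\nabla_x\Psi,-\nabla_\mu\Psi)$ is monotone, piecewise affine and $C$-Lipschitz. The set $\mathcal K^*$ is nonempty, closed and convex, and $x$ solves (1) if and only if $(x,\mu)\in\mathcal K^*$ for some $\mu$. The function $\Psi$ has a constant value $\Psi^*$ on $\mathcal K^*$, and*

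$$|\Psi(z)-\Psi^*|\le\|F(z)\|\,\delta(z).\tag{3}$$

**Proof.** The minimum defining $\Psi$ is attained only at $\tilde x$, which gives the gradient formula. Since $\Psi$ is convex in $x$ and concave in $\mu$, the map $F$ is monotone and its zeros are the saddle points of $\Psi$. The map $\Pi$ is piecewise affine and nonexpansive. The equation $F(z)=0$ means $D^T\mu\in\partial f(x)$ and $Dx=d$. By linear programming duality, these conditions characterize optimality and have a solution. Finally, for $z^*\in\mathcal K^*$,

$$-F_2^T(\mu-\mu^*)\le\Psi(z)-\Psi(x,\mu^*)\le\Psi(z)-\Psi^*\le\Psi(z)-\Psi(x^*,\mu)\le F_1^T(x-x^*).$$

Taking the nearest $z^*$ proves (3). □

**Lemma 2.** *For every $R>0$ there is a $\kappa\ge1$ such that*

$$\delta(z)\le\kappa\|F(z)\|\qquad\text{whenever }\delta(z)\le2R.\tag{4}$$

*For rational data, $\ln\kappa$ can be bounded by $\ln(1+R)$ plus a polynomial in the encoding length.*

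**Proof.** Fixing the affine piece of each coordinate of $\Pi$ covers $R^{n+m}$ by finitely many polyhedra on which $F$ is affine. If such a polyhedron contains a zero of $F$, Hoffman's bound [13] gives (4) on it. Otherwise the minimum of $\|F\|_\infty$ on it is the positive value of a linear program, and (4) follows from $\delta\le2R$. By Cramer's rule, the Hoffman constants and the reciprocals of these values are at most exponential in a polynomial of the encoding length. □

The network has state $X=(x,\mu,w,a,g)\in R^n\times R^m\times R^m\times R\times R$. Fix $\beta=1/100$.

- *State equation*

$$\begin{cases}\dot x=\tilde x-x,\\ \dot\mu=d-D\tilde x+\theta(w-\mu),\\ \dot w=\theta(\mu-w),\\ \dot a=s-g,\\ \dot g=s-\bar s+\theta\big[(1-\beta)(\bar s-g)-\beta(\beta+\theta)g\big].\end{cases}\tag{5}$$

- *Output equation*

$$\tilde x=\Pi(x+D^T\mu).\tag{6}$$

Here $\theta=g/a$, with $\theta=0$ when $a=0$. The number $s$ is the Euclidean norm of the first three right-hand sides taken together, and $\bar s=\min\{s,2g\}$.

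A circuit for (5)–(6) contains the weight arrays $D$ and $D^T$, $2n$ piecewise linear activations, $n+2m+2$ integrators, $m$ conductances of value $\theta$, one norm unit and a scalar circuit of fixed size. The neuron $a$ records the distance travelled during roughly the last $1/\theta$ units of time. The last equation lengthens this memory while $a$ stagnates and shortens it while $a$ decays quickly.

Write $v=w-\mu$ and

$$\mathcal C=\{X:\ \|v\|\le a,\ \ 0\le g\le a\}.$$

A state in $\mathcal C$ is *admissible* if $g>0$ or $a=0$. The auxiliary neurons are *at rest* if $w=\mu$ and $a=g=0$. In particular, every choice of $(x,\mu)$ with the auxiliary neurons at rest is admissible.

**Lemma 3.** *The right-hand side of (5) is $C$-Lipschitz on $\mathcal C$. Each admissible starting point has a unique trajectory in $\mathcal C$, which exists and is admissible for all $t\ge0$. The admissible equilibria are the points $(x^*,\mu^*,\mu^*,0,0)$ with $(x^*,\mu^*)\in\mathcal K^*$.*

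**Proof.** For two states $X,\hat X\in\mathcal C$ we have $a|\theta-\hat\theta|\le|g-\hat g|+|a-\hat a|$. Hence $\theta y$ is Lipschitz whenever $y$ is a Lipschitz function with $\|y\|\le2a$. Apply this to $y=v$, which shows that $s$ is Lipschitz, and then to $y=\bar s$, $g$ and $\theta g$.

On $\mathcal C$, equation (5) gives

$$\dot v=-\theta v-\dot\mu,\qquad \dot a=-\theta a+s,\qquad \dot g\ge-2g,\qquad \dot a-\dot g\ge-2(a-g).$$

Since $\|\dot\mu\|\le s$, Euler steps of length at most $1/2$ stay in the closed convex set $\mathcal C$. The Euler polygons therefore converge to a unique global solution in $\mathcal C$.

Once $g$ is positive it remains positive. If $a(0)=0$, then $\dot a(0)=\dot g(0)=\|F(z(0))\|$. In that case either the starting point is an equilibrium, or $g>0$ for $t>0$ and $a/g\to1$ as $t\downarrow0$. At an admissible equilibrium we have $s=g=0$, so $a=0$, $v=0$ and $F(z)=0$. The converse is immediate. □

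### 2.2. Model comparisons

The network of [1] is

$$\dot u=P_{\Omega_1}(2x-u+D^T\mu)-x,\qquad \dot\mu=d-DP_{\Omega_1}(2x-u+D^T\mu),\tag{7}$$

with $x=u-P_{\Omega_2}(u)$. It has the same weight arrays and the same number of piecewise linear activations as (5). The table compares worst-case performance for bounded $\|D\|$, initial error $R$ and relative accuracy $\varepsilon\le1/2$.

| Model | State variables | Resets | Time or iterations | Trajectory length |
|---|---|---|---|---|
| Network (7) | $n+m$ | no | $\Omega(\kappa^2\log(1/\varepsilon))$ | $\Omega(\kappa R)$ |
| Restarted PDHG [3,4] | at least $2n+2m$ | yes | $O(\kappa\log(1/\varepsilon))$ | – |
| Network (5), started at rest | $n+2m+2$ | no | $O(\kappa\log(1/\varepsilon))$ | $O(R(1+\log\kappa))$ |

When $n>m+2$, network (5) is also smaller than the $(m+2n)$-neuron models reviewed in [1]. For constant $\theta$, its first three equations are a dual-only form of the augmentation in [9,10]. The new elements are the feedback law for $\theta$ and the proof that it gives acceleration although only $\mu$ is damped.

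### 2.3. Stability and convergence rate

Fix an admissible starting point that is not an equilibrium. Put $Z=(x,\mu,w)$, so that $s=\|\dot Z\|$. Let $\Delta$ be the distance from $Z$ to the set of points $Z^*=(x^*,\mu^*,\mu^*)$ with $(x^*,\mu^*)\in\mathcal K^*$. Then

$$\delta\le\Delta\le\sqrt2\,\delta+\|v\|,\qquad \|v\|\le\sqrt2\,\Delta.\tag{8}$$

Define

$$R=\Delta(0)+a(0),\qquad \tau=1/\theta\ge1,\qquad \tau_0=\tau(0+),\qquad \gamma=\dot\tau.$$

A start at rest has $\tau_0=1$ and $R\le\sqrt2\,\delta(z(0))$.

We use the inner time $\zeta=\int_0^t\theta\,dt$, and a prime denotes $d/d\zeta=\tau\,d/dt$. Thus $\tau'=\gamma\tau$, $w'=-v$ and $v'=-(\mu'+v)$. Set

$$b=\tau s,\qquad r=\frac ba=\frac sg,\qquad \bar r=\min\{r,2\},\qquad S=\tau(\Psi(z)-\Psi^*),$$

$$H=\|x'\|^2+\|\mu'\|^2-v^T\mu'.$$

Then $b^2=\|x'\|^2+\|\mu'\|^2+\|v\|^2$ and $\tau F=(-x',\,v-\mu')$. Together with (3), this gives

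$$|H|\le\tfrac54b^2,\qquad \tau\|F\|\le\sqrt2\,b,\qquad |S|\le\sqrt2\,b\delta.\tag{9}$$

All these functions are locally Lipschitz for $t>0$, and differential inequalities are understood almost everywhere.

**Lemma 4.** *The distance $\|Z-Z^*\|$ is nonincreasing for every $Z^*$, and*

$$a'=b-a,\qquad \gamma=\beta(\bar r-1+\beta+\theta)-(\tau-1)(r-\bar r)\le\tfrac1{40},\tag{10}$$

$$(\Delta^2)'\le-2\|v\|^2,\tag{11}$$

$$(b^2)'\le2\gamma H-2\|\mu'+v\|^2,\tag{12}$$

$$S'=\gamma S-\|x'\|^2+\|\mu'\|^2-v^T\mu'.\tag{13}$$

**Proof.** Substituting (5) in $\dot\tau=(\dot a-\tau\dot g)/g$ gives (10). The first three equations of (5) read

$$\dot Z=-(F(z),0)+\theta(0,v,-v).$$

Monotonicity of $F$ yields $\frac{d}{dt}\|Z-Z^*\|^2\le-2\theta\|v\|^2$, and the nearest $Z^*$ gives (11).

Monotonicity also yields $\dot z^T\frac{d}{dt}F(z)\ge0$. Therefore

$$\frac12\frac{d}{dt}s^2\le-\dot v^T\frac{d}{dt}(\theta v)=-\theta\|\dot v\|^2+\gamma\theta^2v^T\dot v.$$

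Multiplying by $\tau^3$, we obtain $\frac12(b^2)'\le\gamma(b^2+v^Tv')-\|v'\|^2$. This is (12), because $b^2+v^Tv'=H$. Finally, $S'=\gamma S+\tau^2(F_1^T\dot x-F_2^T\dot\mu)$, which is (13). □

The next lemma shows that the term $s-\bar s$ acts only during an initial transient.

**Lemma 5.** *There is a $t_1\in[2,3\tau_0]$ such that $a\le CR$ on $[0,t_1]$. For all $t\ge t_1$,*

$$b\le2a,\qquad |\gamma|\le\tfrac1{40},\qquad (\ln\tau)'=\beta\big[(\ln a)'+\beta+\theta\big].\tag{14}$$

**Proof.** By (10), $1\le\tau\le\tau_0e^{\zeta/40}$. Hence the time $t_1$ at which $\zeta=2$ lies in $[2,3\tau_0]$.

Suppose $r\ge2$. Then $\|v\|\le a\le b/2$, so $H=b^2-\|v\|^2-v^T\mu'\ge b^2/4$. From (9), (10) and (12),

$$(\ln r)'\le\frac1{32}-\frac{(\tau-1)(r-2)}4-(r-1)\le-\frac r4-\frac{(\tau-1)(r-2)}4.$$

Thus $(1/r)'\ge1/4$ whenever $r\ge2$, which forces $r\le2$ for $\zeta\ge2$. Now (14) follows from (10).

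When $r\ge4$, the same inequality gives $(\ln r)'\le-\tau r/8$, that is, $\frac d{dt}(1/r)\ge1/8$. Hence $r\le4$ for $t\ge2$.

At all times $s\le\|F\|+\sqrt2\|v\|\le C\Delta\le CR$. It follows that $a\le CR$ on $[0,2]$. On $[2,t_1]$ we have $(\ln a)'=r-1\le3$, so $a$ grows by at most a further factor $e^6$. □

Inequalities (11) and (12) contain no dissipation in the primal variables. We recover it by adding the cross term $S$, as is customary for damped oscillators. Let

$$E=a^2+4b^2+2S+8\Delta^2.$$

**Lemma 6.** *For $t\ge t_1$,*

$$a^2\le E\le21a^2+11\Delta^2,\qquad E'\le-a^2-\tfrac34b^2+\tfrac1{10}b\delta.\tag{15}$$

**Proof.** By (9), $|2S|\le3b\delta\le b^2+3\Delta^2$. With $b\le2a$, this proves the bounds on $E$. Next, $(a^2)'=2a(b-a)\le b^2-a^2$. Combine this with (11)–(13) and substitute $\|x'\|^2=b^2-\|\mu'\|^2-\|v\|^2$:

$$E'\le-a^2-b^2+\gamma(8H+2S)-\big(4\|\mu'\|^2+18v^T\mu'+22\|v\|^2\big).$$

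The last quadratic form is nonnegative because $18^2<4\cdot4\cdot22$. By (9) and (14), $|\gamma(8H+2S)|\le\frac14b^2+\frac1{10}b\delta$. □

**Theorem 1.** *Every admissible equilibrium $X^*$ of (5) is Lyapunov stable in the admissible set. More precisely, every admissible trajectory satisfies*

$$a(t)\le CR,\qquad \|X(t)-X^*\|\le C\|X(0)-X^*\|\qquad(t\ge0).$$

**Proof.** Since $\delta\le\Delta\le R$, Lemma 6 gives

$$E'\le-a^2+R^2\le-\frac{E-32R^2}{21}\qquad(t\ge t_1).$$

Hence $a^2\le E\le\max\{E(t_1),32R^2\}$ for $t\ge t_1$. Lemma 5 and (15) now give $a\le CR$ at all times. The second assertion follows because $0\le g\le a$, $R\le\sqrt2\|X(0)-X^*\|$, and $\|Z-Z^*\|$ is nonincreasing. □

We can now prove the main result.

**Theorem 2.** *From every admissible starting point, (5) converges to an equilibrium $X^\infty$, and the output (6) converges to an optimal solution of (1). If $\kappa\ge1$ satisfies (4), then*

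$$\|F(z(t))\|\le\frac{CR}{t-3\tau_0}\quad(t>3\tau_0),\qquad \|X(t)-X^\infty\|\le CR\,e^{-c(t-C\tau_0)/\kappa}\quad(t\ge0).\tag{16}$$

*In particular, if the auxiliary neurons start at rest, then for all $t\ge0$*

$$\|F(z(t))\|\le\frac{CR}{1+t},\qquad \|X(t)-X^\infty\|\le CR\,e^{-ct/\kappa}.\tag{17}$$

**Proof.** *Step 1: the residual.* Let $A=\sup_t a(t)\le CR$ and $Q=\tau a^{-\beta}$. By (14), for $t\ge t_1$,

$$\dot Q\ge\beta^2\,\frac Q\tau=\beta^2a^{-\beta}\ge\beta^2A^{-\beta},\qquad g=\frac{a^{1-\beta}}Q\le\frac{A^{1-\beta}}Q.\tag{18}$$

Consequently

$$Q(t)\ge\beta^2A^{-\beta}(t-t_1),\qquad g(t)\le\frac{A}{\beta^2(t-t_1)}.\tag{19}$$

Since $\|F\|\le\sqrt2\,s\le2\sqrt2\,g$ for $t\ge t_1$, the first bound in (16) follows.

*Step 2: the memory $\tau$ settles below a multiple of $\kappa$.* Consider an interval after $t_1$, beginning at inner time $\zeta_0$, on which $\tau\ge100\kappa$. On this interval (4), (8) and (9) give

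$$\delta\le\frac{\sqrt2\,\kappa b}{\tau}\le\frac b{70},\qquad \Delta\le1.03\,b.$$

Therefore $E\le a^2+13b^2\le53a^2$, and (15) gives

$$E'\le-a^2-\tfrac{13}{18}b^2\le-\frac E{18}.$$

It follows that $a(\zeta)\le8a(\zeta_0)e^{-(\zeta-\zeta_0)/36}$. We also have $\beta+\theta\le1/50$ on the interval. Integrating the last identity of (14), we find

$$\tau(\zeta)\le8^\beta\tau(\zeta_0)\,e^{-\beta(1/36-1/50)(\zeta-\zeta_0)}\le2\tau(\zeta_0)\,e^{-\beta^2(\zeta-\zeta_0)/2}.\tag{20}$$

The duration of the interval in real time is $\int\tau\,d\zeta\le4\beta^{-2}\tau(\zeta_0)$. Since $\tau(t_1)\le2\tau_0$, there is a time $t_2\in[t_1,C\tau_0]$ with $\tau(t_2)\le100\kappa$. Each later excursion above $100\kappa$ begins at that value. Hence (20) gives

$$\tau(t)\le200\kappa\qquad(t\ge t_2).\tag{21}$$

*Step 3: exponential convergence.* Put $t_3=t_2+\kappa$. By (19), $Q(t_3)\ge\beta^2A^{-\beta}\kappa$. By (18) and (21), $\dot Q\ge\beta^2Q/(200\kappa)$ afterwards. Therefore

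$$s(t)\le2g(t)\le\frac{CR}{\kappa}\,e^{-c(t-t_3)/\kappa}\qquad(t\ge t_3).\tag{22}$$

So $Z$ converges, and its distance to the limit is at most $\int_t^\infty s\,dt\le CRe^{-c(t-t_3)/\kappa}$. The same bound holds for $g$ and for $a=\tau g$. Since $F(z)\to0$ and $\|v\|\le a\to0$, the limit is an admissible equilibrium. By Lemma 1 the limiting output is optimal.

For $t\le t_3$, Lemma 4 and Theorem 1 give $\|X(t)-X^\infty\|\le CR$. This completes the proof of (16). For (17), use $\tau_0=1\le\kappa$ and $\|F\|\le CR$. □

The proof uses (4) only along the trajectory. Applying the theorem from a later time therefore shows that the asymptotic rate is governed by the error-bound constant near the limit, which can be much smaller than $\kappa$.

The length of a trajectory is unaffected by a change of time scale, and for that reason it is used as a measure of analog running time [14].

**Corollary 1.** *If the auxiliary neurons start at rest, then*

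$$\int_0^\infty\|\dot X\|\,dt\le CR(1+\ln\kappa).$$

**Proof.** We have $\|\dot X\|\le C(s+g)$. The right-hand side is always at most $CR$, and by (19) it is at most $CR/(1+t)$. Integrate this bound up to $t_3\le C\kappa$, and use (22) afterwards. □

By Lemma 2, for rational data and bounded $\|D\|$ the length is at most $R$ times a polynomial in the encoding length and $\ln(1+R)$. A version of (5) normalized to unit speed reaches an exact solution within that time, although normalization gives up Lipschitz continuity. Example 1 shows that the corresponding length for (7) can be exponential in the encoding length.

### 2.4. A discrete-time model

Scale the equality constraints so that $\|D\|\le1/2$. Starting from any $z_0=(x_0,\mu_0)$, with $w_0=\mu_0$ and $\tau_0=1$, put $\theta_k=1/\tau_k$ and iterate

$$\begin{cases}x_{k+1}=\Pi(x_k+D^T\mu_k),\\ \hat\mu_{k+1}=\mu_k+d-D(2x_{k+1}-x_k),\\ v_{k+1}=(w_k-\hat\mu_{k+1})/(1+2\theta_k),\\ \mu_{k+1}=\hat\mu_{k+1}+\theta_kv_{k+1},\qquad w_{k+1}=w_k-\theta_kv_{k+1}.\end{cases}\tag{23}$$

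The first two lines are a PDHG step [15], and $v_{k+1}=w_{k+1}-\mu_{k+1}$. Following the proximal interpretation of PDHG [16], let

$$M=\begin{pmatrix}I&D^T\\D&I\end{pmatrix},\qquad \|Z\|_M^2=z^TMz+\|w\|^2,\qquad s_k=\|Z_{k+1}-Z_k\|_M.$$

Then $\frac12\|Z\|^2\le\|Z\|_M^2\le\frac32\|Z\|^2$. If $s_0=0$, then $z_0\in\mathcal K^*$ and we stop. Otherwise take $a_0=s_0$ and

$$a_{k+1}=\frac{a_k+s_k}{1+\theta_k},\qquad \tau_{k+1}=\max\Big\{1,\ (\tau_k+\beta^2)\Big(\frac{a_{k+1}}{a_k}\Big)^{\beta}\Big\}.\tag{24}$$

**Theorem 3.** *Let $\beta>0$ in (24) be a sufficiently small absolute constant, and let $\kappa\ge1$ satisfy (4) with $R=\sqrt2\,\delta(z_0)$. Then $z_k$ converges to some $z^\infty\in\mathcal K^*$, and*

$$\|F(z_k)\|\le\frac{CR}{1+k},\qquad \|z_k-z^\infty\|\le CR\,e^{-ck/\kappa}.$$

**Proof.** Until the last paragraph, $C$ and $c$ are independent of $\beta$. Write $\delta_k=\delta(z_k)$ and $\gamma_k=\tau_{k+1}-\tau_k$. Let $\Delta_k$ be the $M$-distance from $Z_k$ to the set of points $Z^*$, and let $L^*$ be the optimal value of (1).

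*Step 1: consequences of monotonicity.* The operator $T(z)=(\partial f(x)-D^T\mu,\ Dx-d)$ is monotone and has zero set $\mathcal K^*$. Equation (23) says that

$$\xi_{k+1}:=-M(z_{k+1}-z_k)+(0,\theta_kv_{k+1})\in T(z_{k+1}).$$

Thus $\|\xi_{k+1}\|\le Cs_k$. Nonexpansiveness of $\Pi$, and the proof of (3) applied to $L$, give

$$\|F(z_{k+1})\|\le Cs_k,\qquad |L(z_{k+1})-L^*|\le Cs_k\delta_{k+1}.\tag{25}$$

Apply monotonicity to the pair $z_{k+1},z^*$ and, for $k\ge1$, to the pair $z_{k+1},z_k$. We obtain

$$\Delta_{k+1}^2\le\Delta_k^2-2\theta_k\|v_{k+1}\|^2-s_k^2,\tag{26}$$

$$\begin{aligned}s_k^2-s_{k-1}^2&\le-2(\theta_kv_{k+1}-\theta_{k-1}v_k)^T(v_{k+1}-v_k)\\&\le\theta_{k-1}\big(-2\|v_{k+1}-v_k\|^2+C|\gamma_{k-1}|s_k^2\big).\end{aligned}\tag{27}$$

The last line uses $\theta_k-\theta_{k-1}=-\gamma_{k-1}\theta_k\theta_{k-1}$ and $\theta_k\|v_{k+1}\|\le s_k$. By (26), $a_0\le CR$ and $\delta_k\le2R$.

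*Step 2: slow variation of $\tau_k$.* Put $b_k=\tau_ks_k$ and $r_k=b_k/a_k$. We prove by induction that $r_k\le2$, starting from $r_0=1$. If $r_k\le2$, then

$$\frac{a_{k+1}}{a_k}=1+\frac{r_k-1}{\tau_k+1}\in\big[\tfrac12,\tfrac32\big],$$

so (24) gives $|\gamma_k|\le C\beta$. By (27), $b_{k+1}\le(1+C\beta\theta_k)b_k$. For small $\beta$,

$$r_{k+1}\le(1+C\beta\theta_k)\frac{r_k(\tau_k+1)}{\tau_k+r_k}\le2(1+C\beta\theta_k)\frac{\tau_k+1}{\tau_k+2}\le2.$$

In particular, consecutive values of $a_k$, and of $\tau_k$, differ by a factor of at most two.

*Step 3: the energy.* For $k\ge1$ write $x'=\tau_k(x_{k+1}-x_k)$, $\mu'=\tau_k(\mu_{k+1}-\mu_k)$ and $v=v_{k+1}$. For $k\ge0$ let $S_k=\tau_k(L(z_{k+1})-L^*)$. Then

$$\begin{aligned}\tau_k(a_{k+1}^2-a_k^2)&\le b_k^2-a_{k+1}^2,\\ \tau_k(b_k^2-b_{k-1}^2)&\le-\|\mu'+v\|^2+C\beta a_k^2,\\ \tau_k(S_k-S_{k-1})&\le-\|x'\|^2+\mu'^T(Dx'+\mu'-v)+C\beta a_k\delta_k.\end{aligned}$$

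The first inequality holds because $a_{k+1}=(a_k+\theta_kb_k)/(1+\theta_k)$ and the square is convex. The second follows from (27) and Step 2. The third follows from $L(x_{k+1},\mu_k)-L(z_k)\le-\|x_{k+1}-x_k\|^2$, the second component of $\xi_{k+1}$, and (25). Since $\|D\|\le1/2$,

$$b_k^2-2\|x'\|^2+2\mu'^T(Dx'+\mu'-v)\le5\|\mu'\|^2+\tfrac52\|v\|^2\le10\|\mu'+v\|^2+13\|v\|^2.$$

Define $E_k=a_{k+1}^2+2S_k+K(b_k^2+\Delta_{k+1}^2)$. Choose first a large absolute constant $K$ and then a small $\beta$. Using also (25) and (26), we get

$$a_{k+1}^2\le E_k\le C(a_k^2+\Delta_{k+1}^2),\qquad \tau_k(E_k-E_{k-1})\le-\tfrac18a_k^2+\delta_k^2.\tag{28}$$

If $E_k>E_{k-1}$, then $a_k^2\le8\delta_k^2$ and hence $E_k\le CR^2$. As $E_0\le CR^2$, we conclude that $A=\sup_ka_k\le CR$.

*Step 4: the rate.* Whenever $\tau_k\ge\kappa/\beta$, inequalities (4) and (25) give $\delta_k,\delta_{k+1}\le C\beta a_k$. Since $\|v_{k+1}\|\le b_k$, also $\Delta_{k+1}\le Ca_k$. By (28), $E_k\le Ca_k^2$ and $(1+c\theta_k)E_k\le E_{k-1}$. Along a run $j,\dots,k$ of such indices, put $\zeta=\sum_{i=j}^{k-1}\theta_i$. Then

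$$a_k\le Ca_je^{-c\zeta},\qquad \tau_k\le\tau_j(a_k/a_j)^\beta e^{\beta^2\zeta}\le C\tau_j,$$

provided $\beta\le c$. A maximal run begins with $\tau_j\le2\kappa/\beta$, so $\tau_k\le C\kappa/\beta$ for all $k$.

Now fix $\beta$ and put $Q_k=\tau_ka_k^{-\beta}$. By (24) and Step 2,

$$Q_{k+1}\ge Q_k+\beta^2a_k^{-\beta}=(1+\beta^2\theta_k)Q_k,\qquad s_k\le2A^{1-\beta}/Q_k.$$

The additive form of the recursion gives $Q_k\ge\beta^2A^{-\beta}(k+1)$, hence $s_k\le CR/(k+1)$. The multiplicative form, applied from $k=\lceil\kappa\rceil$ on, gives $s_k\le CR\kappa^{-1}e^{-ck/\kappa}$ for $k\ge\kappa$. Summing this bound and using (25) and (26) proves the theorem. □

The proofs in this section remain valid for any proper convex polyhedral $f$ with proximal map $\Pi$, provided the problem has an optimal solution. They therefore cover all solvable linear programs in standard form.

## 3. Examples and lower bounds

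In the following examples $m=n$, and $D$ is invertible with $\|D\|\le2$ and $\|D^{-1}\|\le1/\sigma$, where $0<\sigma\le1$. We take $l=0$, $h=4\cdot\mathbf 1$ and $d=Dx^*$ with $x^*\in[1,3]^n$. Then $\mathcal K^*$ consists of the single point $z^*=(x^*,D^{-T}\mathbf 1)$. For $\|z-z^*\|\le1/4$,

$$F(z)=\begin{pmatrix}0&-D^T\\D&DD^T\end{pmatrix}(z-z^*).\tag{29}$$

The inverse of this matrix has norm at most $1+\|D^{-1}\|$. Thus (4) holds with $\kappa=2/\sigma$ when $R\le1/8$. In the region of (29), the substitution $u=x+\mathbf 1$ turns network (7) into $\dot z=-F(z)$.

**Example 1 (scalar gains).** Let $D=\operatorname{diag}(\sigma,\sigma,1)$, and consider

$$\dot x=-\alpha_1F_1-\alpha_2D^TF_2,\qquad \dot\mu=-\alpha_3F_2-\alpha_4DF_1.\tag{30}$$

The measurable scalar gains satisfy $|\alpha_i(t)|\le1$. They may depend on the data and on the entire history of the trajectory.

**Theorem 4.** *For every $T>0$ there are starting points $z(0)\ne z^*$, arbitrarily close to $z^*$, from which every system (30) satisfies*

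$$\|z(t)-z^*\|\ge e^{-3\sigma^2t/2}\|z(0)-z^*\|\qquad(0\le t\le T).$$

*For network (7) this holds for all $t\ge0$, and the trajectory has length at least $\|z(0)-z^*\|/\sigma$.*

**Proof.** Let $y_i=(x_i-x_i^*,\ \mu_i-\mu_i^*)$. Start with $y_1=(\epsilon_0,0)$, $y_2=(0,\epsilon_0)$ and $y_3=0$. By Gronwall's inequality, (29) applies throughout $[0,T]$ if $\epsilon_0$ is small.

Both $y_1$ and $y_2$ solve the same planar linear equation, whose coefficient matrix has trace $\sigma^2(\alpha_4-\alpha_2-\alpha_3)\ge-3\sigma^2$. By Liouville's formula,

$$\|z(t)-z^*\|^2\ge2\det(y_1,y_2)\ge2\epsilon_0^2e^{-3\sigma^2t}.$$

For (7), the distance to $z^*$ is nonincreasing, so (29) applies forever. The trace is then $-\sigma^2$, whence

$$\|\dot z\|\ge\tfrac\sigma2\|z-z^*\|\ge\tfrac\sigma2e^{-\sigma^2t/2}\|z(0)-z^*\|.$$

Integration gives the length bound. □

**Example 2 (linear filters).** In $\dot z=-F(z)$, replace the primal and dual integrators by linear time-invariant filters with transfer functions $G_1(p)$ and $G_2(p)$. These are strictly proper real rational functions of arbitrary degree. Each has a simple pole at $0$ with residue in $(0,1]$, so its low-frequency gain does not exceed that of the integrator.

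Take $m=n=1$ and $D=\sigma$. Let $\lambda(\sigma)$ be the decay rate of the closed loop near $z^*$, that is, minus the largest real part of its eigenvalues.

**Theorem 5.** *There are absolute constants $c,C>0$, independent of the degrees of the filters, with the following property. If $\lambda(1),\lambda(1/2),\lambda(1/4)\ge\alpha$ for some $\alpha\in(0,1]$, then*

$$\lambda(\sigma)\le C\sigma^2/\alpha^3\qquad\text{for }0<\sigma\le c\alpha^3.$$

**Proof.** Put $\Phi=1/[G_2(1+G_1)]$. By (29), every root of $\Phi(p)=-\sigma^2$ is a closed-loop eigenvalue. Near zero, $\Phi(p)=\Lambda p^2+O(p^3)$ with $\Lambda\ge1$.

By hypothesis, the function $p\mapsto\Phi(\alpha p)$ omits $-1$, $-1/4$ and $-1/16$ on the unit disc. Montel's theorem states that the meromorphic functions omitting three fixed values form a normal family. Such a family is spherically equicontinuous at $0$. Hence $|\Phi(p)|\le1$ for $|p|\le\rho=c_0\alpha$, with an absolute constant $c_0\in(0,1)$. Cauchy's estimates give

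$$|\Phi(p)-\Lambda p^2|\le2|p|^3/\rho^3\qquad(|p|\le\rho/2).$$

Suppose $\eta=17\sigma/\rho^3\le1$, and put $p_0=\mathrm i\sigma/\sqrt\Lambda$. On the circle $|p-p_0|=\eta|p_0|$ we have $|p|\le2\sigma\le\rho/2$ and

$$|\Lambda p^2+\sigma^2|\ge\eta\sigma^2>16\sigma^3/\rho^3\ge|\Phi(p)-\Lambda p^2|.$$

By Rouché's theorem, an eigenvalue lies inside this circle. Its real part is at least $-17\sigma^2/\rho^3$. □

Thus filters with a fixed positive rate on well-conditioned problems have rate $O(\kappa^{-2})$ on these ill-conditioned ones, however many neurons they contain.

**Example 3 (the optimal rate).** We adapt the chain construction used for first-order algorithms [17,3]. Let $\sigma\le1/2$ and $q=1-\sigma$. Let $D$ have ones on the diagonal, $-q$ on the subdiagonal and zeros elsewhere.

A network rests at its equilibrium for $d=2D\mathbf 1$, with $x=2\cdot\mathbf 1$. At time zero, $d_1$ increases by a small $\epsilon_0>0$. The multiplier $\mu^*$ is unchanged, and the new solution is $x_i^*=2+\epsilon_0q^{i-1}$.

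Call the network *locally connected with gain $B$* if the following holds. Apart from neurons that only control coefficients, its neurons are divided into sites $1,\dots,n$. The deviations $Y_i$ of the sites from their initial values satisfy

$$|x_i-2|\le\|Y_i\|,\qquad \|\dot Y_i\|\le B\sum_{|j-i|\le1}\|Y_j\|+\begin{cases}B\epsilon_0,&i=1,\\0,&i>1.\end{cases}\tag{31}$$

A site may contain any number of neurons. Both (5) and (7) satisfy (31) with an absolute constant $B$. For (5), site $i$ is $(x_i,\mu_i,w_i)$, while $a$ and $g$ only control $\theta\in[0,1]$.

**Theorem 6.** *Every network satisfying (31) has*

$$\|x(t)-x^*\|\ge\tfrac1{40}\,e^{-34B\sigma t}\,\|x(0)-x^*\|$$

*whenever $n\ge17Bt+4+1/\sigma$.*

**Proof.** Put $W=\epsilon_0+\sum_ie^{i-1}\|Y_i\|$. By (31), $\dot W\le5BW$, so $|x_i-2|\le\epsilon_0e^{5Bt-(i-1)}$. Let $j=\lceil17Bt+3\rceil$. Since $q\ge1/2$, the last bound is at most $\frac12\epsilon_0q^{i-1}$ for $i>j$. Therefore

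$$\|x(t)-x^*\|^2\ge\frac{\epsilon_0^2}4\,q^{2j}\,\frac{1-q^{2(n-j)}}{1-q^2}\ge\frac{1-e^{-2}}4\,q^{2j}\,\|x(0)-x^*\|^2.$$

Finally, $q\ge e^{-2\sigma}$ gives $q^j\ge e^{-34B\sigma t}/16$. □

Since $\kappa=2/\sigma$, the exponent in (17) is optimal up to a constant factor among dimension-independent bounds for this class.

## 4. Conclusion

With $m+2$ more neurons than the model of [1], a continuous autonomous network solves (1) in time $O(\kappa\log(2/\varepsilon))$ for bounded $\|D\|$ and auxiliary neurons started at rest. It needs no restart, matrix inverse, penalty parameter or estimate of $\kappa$. The same construction gives a restart-free accelerated PDHG method that keeps an extra copy of the dual variables only.

The constants in our estimates are large and have not been optimized, and we make no claim about performance on problems of moderate condition number. The lower bounds apply to the classes defined in Section 3. Whether some network outside those of Theorems 4 and 5 attains the rate with fewer than $n+2m+2$ neurons remains open.
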